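# A Width-Adaptive Stochastic Bundle Method for Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a stochastic bundle method for convex losses that can all be driven to zero at the same point. For this setting, Paren et al. (2022) prove a rate of order $CD/\sqrt T$, where $C$ is the Lipschitz constant and $D$ is the initial distance to a solution. Their rate is the same for every bundle size. We obtain the rate
$$\frac DT\Big(\sum_{k<T}\omega_k^2\Big)^{1/2},$$
up to a universal constant, where $\omega_k\le C$ is the $k$-th Kolmogorov width of the observed subgradients. The method uses one fresh sample per cut and needs no knowledge of $C$, $D$, $T$ or the widths. The bound contains both $CD/\sqrt T$ and the recently established $d$-dimensional rate $CD\sqrt d/T$. When the widths decay polynomially, it improves the exponent of $T$ however large $d$ is. For the cumulative loss, it is optimal up to a constant for every symmetric compact set of subgradients and every horizon. We also quantify the effect of a limited bundle size, and extend the result to problems that do not interpolate.

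## 1. Introduction

A model with many parameters can often fit all of its training samples at once. The minimum of each sample loss is then known, and an optimiser can use this knowledge to set its own learning rate. The BORAT algorithm of Paren et al. (2022) does so with a bundle of $N$ linear approximations. Their Theorem 1 states that, for convex $C$-Lipschitz losses, the averaged iterate has error at most
$$\frac{CD}{\sqrt{T+1}}+\frac{D^2}{\eta(T+1)},\tag{1}$$
where $\eta$ is the maximal learning rate. The proof requires all cuts of a bundle to come from the same sample, and the bound does not improve with $N$.

Recent results on cutting-plane games (Sakaue, 2026a; Gupta et al., 2026) lead to the rate $CD\sqrt d/T$ in dimension $d$. This improves on (1) only after more than $d$ steps, which is a severe restriction for an over-parameterised model. For $T\le d$, no bound that depends only on $C$, $D$ and $d$ can do better than (1).

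In this work we identify the quantity that governs the rate in all regimes. It measures how well the subgradients are approximated by subspaces of each dimension. We then give a single bundle method that adapts to it, which we call the Width-Adaptive Bundle method (WAB).

**Contributions**

- We bound the total loss of WAB by $O(D(\sum_{k<T}\omega_k^2)^{1/2})$ on every sequence of interpolating samples. The bound has no logarithmic factor and no dependence on $d$.
- We show what a bundle of size $N$ provides: it removes the leading $\Omega(N/\log T)$ directions of the subgradients from the $1/\sqrt T$ term.
- If the second moment of the subgradients has eigenvalues $O(j^{-a})$ with $a>1$, we obtain the optimal rate $T^{-1+1/(2a)}$.
- We remove the interpolation assumption. The resulting dimension-free rate for non-smooth losses improves as the optimal loss decreases.
- We prove matching lower bounds. For the cumulative loss they match up to a constant. For the final error they match up to a constant on every ellipsoid of subgradients, and up to $\sqrt{\log T}$ in general.

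## 2. Preliminaries

**Loss Function.** Each sample $z$ defines a convex, non-negative loss $\ell_z$ on $\mathbb R^d$, and $f(w)=\mathbb E_z[\ell_z(w)]$. At step $t$ the algorithm chooses $w_t$. It then observes $\ell_{z_t}(w_t)$ and a subgradient $g_t\in\partial\ell_{z_t}(w_t)$. When the loss is zero we take $g_t=0$.

**Problem Formulation.** Regularisation is expressed by a closed convex set $\Omega$, possibly $\mathbb R^d$. We let $w_\star$ minimise $f$ over $\Omega$ and write $f_\star=f(w_\star)$. The starting point is $w_0\in\Omega$, and $D=\|w_0-w_\star\|$. The output is $\bar w_T=\frac1T\sum_{t=1}^Tw_t$. Norms are Euclidean, logarithms are natural, and $c$ denotes a universal constant that may change between occurrences.

**Interpolation.** Perfect interpolation means that $\ell_z(w_\star)=0$ for every $z$.

**Widths.** For a bounded set $\mathcal G\subset\mathbb R^d$, define
$$\omega_k(\mathcal G)=\inf_{\dim E\le k}\ \sup_{g\in\mathcal G}\operatorname{dist}(g,E),\qquad A_K(\mathcal G)=\Big(\sum_{k=0}^{K-1}\omega_k(\mathcal G)^2\Big)^{1/2},$$
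where $E$ ranges over linear subspaces. The widths are non-increasing in $k$, and they vanish for $k\ge d$.

Let $\mathcal G_T=\{g_1,\dots,g_T\}$. If $\|g_t\|\le C$ for all $t$, then every subspace $E$ of dimension $k$ satisfies
$$A_T(\mathcal G_T)^2\le kC^2+\sum_{t=1}^T\operatorname{dist}(g_t,E)^2.\tag{2}$$
Indeed, the first $k$ widths are at most $C$. Adjoining to $E$ the $j$ subgradients farthest from it shows that $\omega_{k+j}$ is at most the $(j+1)$-th largest distance.

## 3. The WAB Algorithm

We first describe an inner routine with a fixed learning rate $\eta>0$ and a parameter $\kappa\in(0,\frac12]$. We write $\theta=\kappa^2/2$. Under interpolation we always use $\kappa=\frac12$, and Section 3.4 selects $\eta$ automatically.

### 3.1 Primal Problem

The routine stores an aggregate vector $v$ and a bundle $\mathcal B$ of at most $N$ past indices. Each cut $a\in\mathcal B$ has a scale $\sigma_a>0$, which defines the Huber function
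$$h_a(s)=\max_{|\alpha|\le\kappa}\Big\{\alpha s-\frac{\eta\sigma_a}{2\theta}\alpha^2\Big\}.\tag{3}$$
This function is convex and differentiable. On the interval where $|h_a'|<\kappa$, it equals $\theta s^2/(2\eta\sigma_a)$.

After adding $g_t$ to $v$, we compute
$$w_{t+1}=\operatorname*{argmin}_{w\in\Omega}\Big\{\frac{\|w-w_0\|^2}{2\eta}+\langle v,w\rangle+\sum_{a\in\mathcal B}h_a\big(\langle g_a,w-w_{a+1}\rangle\big)\Big\}.\tag{4}$$
Thus every cut enters with weight one. While it remains in the bundle, its weight can be revised within $[1-\kappa,1+\kappa]$. These revisions allow stored cuts to cancel the part of a new subgradient that they already represent.

### 3.2 Dual Problem

For $\Omega=\mathbb R^d$, substituting (3) into (4) gives $w_{t+1}=w_0-\eta(v+\sum_a\alpha_ag_a)$, where $\alpha$ solves
$$\max_{\alpha\in[-\kappa,\kappa]^{\mathcal B}}\ -\frac\eta2\Big\|v+\sum_a\alpha_ag_a\Big\|^2+\sum_a\alpha_a\langle g_a,w_0-w_{a+1}\rangle-\frac{\eta}{2\theta}\sum_a\sigma_a\alpha_a^2 .$$
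As in BORAT, this is a concave quadratic programme in at most $N$ variables. Its feasible set is a box rather than a simplex. The routine stores $N+O(1)$ vectors. We assume throughout that (4) is solved exactly.

### 3.3 Selecting the Cuts in the Bundle

A cut leaves the bundle by being absorbed into $v$ with its current weight. This happens in two ways.

**Retirement.** A cut is retired when its weight reaches an end of the permitted interval. Once the retirements of step $t$ are complete, the new cut receives the scale
$$\sigma_t=g_t^\top H^{-1}g_t,\qquad H=I+\theta\sum_{a\in\mathcal B}\frac{g_ag_a^\top}{\sigma_a}.\tag{5}$$
Note that $\sigma_t\le\|g_t\|^2$. In the analysis, a new cut costs $\eta\sigma_t$, and retirement refunds this cost in full.

**Eviction.** Each cut starts with a credit equal to its scale. When the bundle overflows, all credits are lowered at the same rate, and a cut with no credit left is evicted.

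We write $S$ for the sum of the scales of all cuts that have not been retired. These are the cuts in the bundle together with those evicted.

### 3.4 Selecting the Learning Rate

The ideal learning rate is of order $D/\sqrt S$. We maintain a lower estimate $R$ of $D$ and an upper estimate $G$ of $\sqrt S$, and use $\eta=R/G$. The quantity $S$ is observable. Under interpolation, a large observed loss certifies that $R$ is too small. We restart whenever either estimate needs revision.

### 3.5 Summary of Algorithm

**Algorithm 1** (inner routine, with parameters $\eta,\kappa,N$). Set $v=0$, $\mathcal B=\varnothing$ and $w_1=w_0$. For $t=1,2,\dots$:

1. Observe $g_t$, add it to $v$, and compute $w_{t+1}$ from (4).
2. For $a\in\mathcal B$, set $\alpha_a=h_a'(\langle g_a,w_{t+1}-w_{a+1}\rangle)$.
3. Retire every $a$ with $|\alpha_a|=\kappa$: delete it from $\mathcal B$ and add $\alpha_ag_a$ to $v$.
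4. Compute $\sigma_t$ from (5). If $g_t\ne0$, insert $t$ into $\mathcal B$ with $\alpha_t=0$ and credit $\sigma_t$.
5. If $|\mathcal B|>N$, subtract the smallest credit in $\mathcal B$ from every credit in $\mathcal B$. Evict one cut $a$ with zero credit: delete it from $\mathcal B$ and add $\alpha_ag_a$ to $v$.

**Algorithm 2** (WAB, with bundle size $N$). Query $w_0$ until a positive loss $\ell$ is observed, with subgradient $g$. Set $G=2\|g\|$ and $R=\ell/(8G)$. Then repeat the following stage.

1. Start Algorithm 1 afresh, on new samples, with $\eta=R/G$ and $\kappa=\frac12$.
2. After each step, let $L$ be the total loss of this stage and let $Q=\max\{\sqrt S,\|g_t\|\}$. End the stage if $Q>G$ or $L>16RG$.
3. If $Q>G$, set $G\leftarrow2Q$. In either case, then set $R\leftarrow\max\{R,L/(8G)\}$.

The output $\bar w_T$ averages the query points of all stages.

## 4. Justification and Analysis

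The effect of a limited bundle is measured by a residual $\tau_N$. We set $\tau_N=0$ if $N\ge T$. Otherwise we set
$$\tau_N=\min_{\dim E\le k_N}\sum_{t=1}^T\operatorname{dist}(g_t,E)^2,\qquad k_N=\Big\lfloor\frac{N}{48\log(2T)}\Big\rfloor .$$

**Theorem 1 (Convex and Interpolating).** *Assume perfect interpolation. For all $N\ge0$, all $T\ge1$ and every sequence of samples, WAB satisfies*
$$\sum_{t=1}^T\ell_{z_t}(w_t)\ \le\ B_T:=c\,D\sqrt{A_T(\mathcal G_T)^2+\tau_N}.$$
*If the samples are i.i.d., then $\mathbb Ef(\bar w_T)-f_\star\le\mathbb E[B_T]/T$. If in addition the losses are $C$-Lipschitz, then with probability at least $1-\delta$,*
$$f(\bar w_T)-f_\star\le\frac{2B_T+4CD\log(1/\delta)}{T}.$$

The proof is in Appendices A to C. By (2) with $k=0$, we always have $B_T\le cD(\sum_t\|g_t\|^2)^{1/2}$. Hence Theorem 1 recovers (1), up to a constant, for every $N$. With $N\ge T$ it gives the following rates, where constants may depend on the exponent $b$.

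| Widths of the subgradients | Expected error |
|---|---|
| $\omega_k\le C$ | $CD\sqrt{\min(d,T)}/T$ |
| $\omega_k\le C(k+1)^{-b}$, $0<b<\frac12$ | $CD\,T^{-1/2-b}$ |
| $\omega_k\le C(k+1)^{-b}$, $b>\frac12$ | $CD/T$ |

The next result expresses the benefit of a larger bundle through second moments.

**Corollary 1 (Spectral Decay).** *Assume perfect interpolation, i.i.d. samples and $C$-Lipschitz losses. Suppose that $\mathbb E[gg^\top]\preceq\Sigma$ for the subgradient $g$ sampled at any point of $\Omega$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma$. Then*
$$\mathbb Ef(\bar w_T)-f_\star\le cD\min_{0\le k\le k_N}\Big\{\frac{C\sqrt k}{T}+\Big(\frac1T\sum_{j>k}\lambda_j\Big)^{1/2}\Big\}.$$

*Proof.* Let $E$ be spanned by the $k$ leading eigenvectors of $\Sigma$. Then $\mathbb E\operatorname{dist}(g_t,E)^2\le\sum_{j>k}\lambda_j$. Use $E$ both in (2) and in $\tau_N$, and apply Jensen's inequality. ∎

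For a linear model with features $x$ and a 1-Lipschitz scalar loss, such as the hinge loss, one can take $\Sigma=\mathbb E[xx^\top]$. If $\lambda_j\le C^2j^{-a}$ with $a>1$, a bundle of size $O(T^{1/a}\log T)$ gives the rate $O_a(CD\,T^{-1+1/(2a)})$.

The Polyak step alone does not adapt in this way. Take the single loss $\ell(x,y)=\epsilon|x|+|y|$ with $\epsilon=1/(2\sqrt T)$, start at $(1,0)$, and use the subgradients $(\epsilon,\pm1)$. ALI-G, which is BORAT with its smallest bundle, has step size at most $\ell(x,y)$ for every $\eta$. By induction $|y|\le\epsilon$, and each step lowers $x$ by at most $2\epsilon^2$. The error after $T$ steps is therefore at least $1/(4\sqrt T)$. On the same problem, WAB attains $O(1/T)$ with a bundle of logarithmic size.

We now drop the interpolation assumption.

**Theorem 2 (Without Interpolation).** *Let the samples be i.i.d. and let all subgradients lie in a bounded set $\mathcal G\neq\{0\}$. Fix $K\in\{1,\dots,T\}$ and write $A_K=A_K(\mathcal G)$. Algorithm 1 with $N=T$, $\kappa=\frac12\sqrt{K/T}$ and $\eta=D\sqrt{K/T}/A_K$ satisfies*
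$$\mathbb Ef(\bar w_T)-f_\star\le2\sqrt{\frac KT}\,f_\star+\frac{c\,DA_K}{\sqrt{KT}}.$$

Suppose that $\omega_k\le C(k+1)^{-b}$ with $0<b<\frac12$, and that $f_\star\le CD$. Optimising $K$ gives an error of order
$$CD\,T^{-1/2-b}+\frac{CD}{\sqrt T}\Big(\frac{f_\star}{CD}\Big)^{2b/(1+2b)}.$$

Finally, we show that the widths are the correct measure of difficulty. Define
$$A'_K=\max_{1\le m\le K}\sqrt m\,\omega_{m-1}.$$
Then $A_K/\sqrt{1+\log K}\le A_K'\le A_K$.

**Theorem 3 (Lower Bounds).** *Let $\mathcal G$ be compact and symmetric with $0\in\mathcal G$. Let $\Omega=\mathbb R^d$, $D>0$ and $1\le K\le T$. Consider any randomised algorithm that knows $\mathcal G$ and $D$, and that sees the whole function $\ell_{z_t}$ after choosing $w_t$. There are instances with subgradients in $\mathcal G$ and $\|w_0-w_\star\|\le D$ of each of the following kinds.*

*(a) An interpolating sequence with $\mathbb E\sum_{t\le T}\ell_{z_t}(w_t)\ge DA_T(\mathcal G)$.*

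*(b) An interpolating distribution for which the output $\hat w$ after $T$ i.i.d. samples has $\mathbb Ef(\hat w)\ge DA'_T(\mathcal G)/(200\,T)$.*

*(c) A distribution with $f_\star\le DA_K(\mathcal G)/K$ and $\mathbb Ef(\hat w)-f_\star\ge DA'_K(\mathcal G)/(200\sqrt{KT})$.*

*If $\mathcal G$ is an ellipsoid, then (b) and (c) hold with $A$ in place of $A'$.*

The widths of an ellipsoid are its semi-axes, which can be any non-increasing sequence. Hence, for $N\ge T$, no bound in terms of the widths can improve on Theorem 1 by more than a constant. Part (c) gives the same conclusion for Theorem 2 on problems with $f_\star\le DA_K/K$. Appendix E also shows that the exponent $1-1/(2a)$ obtained from Corollary 1 is optimal.

## 5. Related Work

**Polyak Steps and Bundle Methods.** Asi and Duchi (2019), Berrada et al. (2020), Loizou et al. (2021), Paren et al. (2022) and Gower et al. (2025) analyse stochastic methods that use the optimal sample losses. For general convex Lipschitz losses, their rates are of order $1/\sqrt T$. Absorbing discarded cuts into an aggregate is due to Kiwiel (1983). Raising a certified lower bound on $D$ follows Defazio and Mishchenko (2023).

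**Cutting-Plane Games.** This is the closest line of work. Cai et al. (2026) obtain regret $O(d)$, uniformly in the horizon, with a variable metric. Sakaue (2026a) obtains the optimal $O(\sqrt d)$ for online inverse linear optimisation. Gupta et al. (2026) attain it deterministically in polynomial time, and arXiv:2612.23967 does so with quadratic work per round. Sakaue (2026b) proves small-loss regret bounds, whose counterpart here is Theorem 2 with $A_K\le C\sqrt d$.

Our retirement rule cancels a rank-one metric update once the iterate has moved away from it. As we understand it, this is also the mechanism of Gupta et al. (2026), and we claim no novelty for it. It is related to the dropping of cuts by Atkinson and Vaidya (1995). The normalisation in (5) is the space dilation of Shor (1970). Our contributions are the characterisation by widths, the adaptation to unknown widths, and the guarantee for a limited bundle.

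**Sketched Second-Order Methods.** Luo et al. (2016) and van Erven et al. (2021) exploit approximately low-rank gradients. Their logarithmic-regret analyses pay of order $k\log T$ for $k$ leading directions, whereas Corollary 1 pays $\sqrt k$. For eigenvalues $j^{-a}$, balancing a cost of $k$ against the same tail gives the exponent $1-1/(a+1)$, which is smaller than $1-1/(2a)$. Our eviction rule is taken from weighted caching (Young, 2002), and its analysis resembles that of Frequent Directions (Liberty, 2013).

**Widths and Greedy Approximation.** Binev et al. (2011) and DeVore et al. (2013) compare greedy Gram–Schmidt residuals with Kolmogorov widths. Lemma 3 adapts the determinant argument of the latter paper to the scales (5). Long (2000) gives sharp bounds on the cumulative error of noiseless regression with smooth functions of one variable. In regression each sample provides an equation for $w_\star$, whereas a subgradient provides only an inequality.

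## 6. Discussion

We have shown that the rate of convex interpolation is governed by the Euclidean norm of the sequence of widths of the subgradients. One bundle method attains this rate without being told the widths.

The results have several limitations. They concern a new bundle model rather than BORAT itself. The universal constants are large, so (1) is numerically better when the widths do not decay, and we report no experiments. Theorem 2 requires tuning. We do not know whether the dependence on $N$ is optimal. For the final error on a general set of subgradients, a factor $\sqrt{\log T}$ separates our upper and lower bounds.

## Appendix A. Progress of the Inner Routine

**Lemma 1.** *Let $u\in\Omega$ and $r_t=\langle g_t,w_t-u\rangle$. After $n$ steps of Algorithm 1,*
$$\sum_{t=1}^n\big(r_t-\kappa|r_t|\big)+\frac{\|w_{n+1}-u\|^2}{2\eta}\le\frac{\|w_0-u\|^2}{2\eta}+\eta S.$$

*Proof.* Associate a function $\psi_a$ with each past step $a$. We take $\psi_a=h_a$ while $a\in\mathcal B$. Once $a$ has left the bundle, we take $\psi_a(s)=\alpha_as$, using the value of $\alpha_a$ at its removal. If $g_a=0$ we take $\psi_a=0$. In all cases $\psi_a(s)\le\kappa|s|$. Define
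$$\Phi(w)=\frac{\|w-w_0\|^2}{2\eta}+\sum_a\Big[\langle g_a,w-w_a\rangle+\psi_a\big(\langle g_a,w-w_{a+1}\rangle\big)\Big],\qquad V=\min_\Omega\Phi .$$
The function $\Phi$ differs by a constant from the objective in (4) formed with the current $v$ and $\mathcal B$.

We maintain the following invariant at the start of step $t$: the point $w_t$ minimises $\Phi$ over $\Omega$, and $|h_a'|<\kappa$ at $w_t$ for every $a\in\mathcal B$. Initially the invariant holds and $V=0$.

*Adding the linear term.* Let $\Delta=w_{t+1}-w_t$, and let $H$ be the matrix in (5). A cut that survives line 3 is in its quadratic region at both $w_t$ and $w_{t+1}$, and hence on the segment joining them. All other terms are convex. Therefore $\Phi-\|\cdot\|_H^2/(2\eta)$ is convex on this segment.

The point $w_t$ minimises $\Phi$, and $w_{t+1}$ minimises $\Phi+\langle g_t,\cdot-w_t\rangle$. It follows that
$$\Phi(w_{t+1})\ge\Phi(w_t)+\frac{\|\Delta\|_H^2}{2\eta},\qquad \Phi(w_t)\ge\Phi(w_{t+1})+\langle g_t,\Delta\rangle+\frac{\|\Delta\|_H^2}{2\eta}.$$
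By Cauchy–Schwarz, $|\langle g_t,\Delta\rangle|\le\sqrt{\sigma_t}\|\Delta\|_H$. The first inequality shows that adding the linear term changes $V$ by at least
$$\langle g_t,\Delta\rangle+\frac{\|\Delta\|_H^2}{2\eta}\ge-\frac{\eta\sigma_t}2 .$$
Adding the two inequalities gives $\|\Delta\|_H\le\eta\sqrt{\sigma_t}$, and so
$$|\langle g_t,w_{t+1}-w_t\rangle|\le\eta\sigma_t.\tag{6}$$

*Inserting the Huber term.* This term and its gradient vanish at $w_{t+1}$. The minimiser and $V$ are unchanged.

*Removing a cut.* Replacing $h_a(s)$ by $\alpha_as$ preserves convexity and the gradient at $w_{t+1}$. Hence $w_{t+1}$ remains the minimiser. By (3), the value $V$ increases by $\eta\sigma_a\alpha_a^2/(2\theta)$. This amount is non-negative for an eviction, and it equals $\eta\sigma_a$ for a retirement.

The invariant is thus preserved, and after $n$ steps
$$V\ge-\frac\eta2\sum_{t\le n}\sigma_t+\eta\sum_{a\text{ retired}}\sigma_a .$$
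On the other hand, strong convexity, the bound $\psi_t(s)\le\kappa|s|$ and (6) give
$$V+\frac{\|w_{n+1}-u\|^2}{2\eta}\le\Phi(u)\le\frac{\|w_0-u\|^2}{2\eta}+\sum_{t\le n}\big(-r_t+\kappa|r_t|+\kappa\eta\sigma_t\big).$$
Combining the two displays and using $\frac12+\kappa\le1$ proves the lemma. ∎

## Appendix B. Bounding the Scales

Throughout this appendix, Algorithm 1 runs for at most $T$ steps. Its subgradients lie in a set with widths $\omega_k$.

**Lemma 2.** *If $m$ cuts, forming a set $\mathcal S$, are in the bundle at the same time, then*
$$m\log(1+\theta)\le\log\det\Big(I+\theta\sum_{a\in\mathcal S}\frac{g_ag_a^\top}{\sigma_a}\Big).$$

*Proof.* Add the terms in chronological order, and let $H'$ be the matrix just before $a$ is added. Removal from the bundle is permanent, so all earlier members of $\mathcal S$ were present when $\sigma_a$ was computed. Hence $g_a^\top H'^{-1}g_a\ge\sigma_a$. Adding $a$ multiplies the determinant by $1+\theta g_a^\top H'^{-1}g_a/\sigma_a\ge1+\theta$. ∎

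**Lemma 3.** *For every integer $K\ge\max(1,\theta T)$, the bundle always satisfies*
$$\sum_{a\in\mathcal B}\sigma_a\le\frac c\theta\sum_{k<K}\omega_k^2 .$$

*Proof.* Let $s_1\ge s_2\ge\dots$ be the scales in the bundle, and put $b_i=2^i\omega_{2^i-1}^2$. Assign to each rank $m$ the level $p=\lfloor\log_2\max(1,\theta m)\rfloor$. We claim that
$$2^ps_m\le c\sum_{i=0}^p2^{(i-p)/3}\,b_i.\tag{7}$$
For $p=0$ this holds because $s_m\le\omega_0^2=b_0$.

Now let $p\ge1$, and write $\mu=\theta m\ge2^p$ and $s=s_m$. Let $X=(\theta/s)\sum_ag_ag_a^\top$, where the sum is over the $m$ cuts of largest scale. Denote its eigenvalues by $x_1\ge x_2\ge\dots$, padded with zeros. Lemma 2 and $\log(1+\theta)\ge\theta/2$ give
$$\frac\mu2\le\sum_j\log(1+x_j).$$

The tail $\sum_{j>k}x_j$ is the smallest trace of $X$ on the orthogonal complement of a subspace of dimension at most $k$. It is therefore at most $\mu\omega_k^2/s$.

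Consider the block $2^i\le j<2^{i+1}$. It has $2^i$ eigenvalues, whose sum is at most $\mu b_i/(2^is)$. By concavity and $\log(1+x)\le3x^{1/3}$, the block contributes at most $3(2^i\mu b_i/s)^{1/3}$. We use this bound for $i<p$, and $\log(1+x)\le x$ for $j\ge2^p$. This gives$$\frac\mu2\le3\Big(\frac\mu s\Big)^{1/3}\sum_{i<p}2^{i/3}b_i^{1/3}+\frac{\mu b_p}{2^ps}.$$

One of the two terms on the right is at least $\mu/4$. If it is the second, then $2^ps\le4b_p$. If it is the first, then $\mu\ge2^p$ gives
$$2^ps\le12^3\Big(\sum_{i<p}2^{(i-p)/3}b_i^{1/3}\Big)^3\le16\cdot12^3\sum_{i<p}2^{(i-p)/3}b_i .$$
The last step is Jensen's inequality, since the weights $2^{(i-p)/3}$ sum to at most $4$. This proves (7).

At most $2^{p+1}/\theta$ ranks have level $p$, and every level that occurs satisfies $2^p\le K$. Summing (7) and exchanging the order of summation gives
$$\sum_ms_m\le\frac c\theta\sum_{i:\,2^i\le K}b_i.$$
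Finally, $b_0=\omega_0^2$, and for $i\ge1$ monotonicity gives $b_i\le2\sum_{2^{i-1}\le k<2^i}\omega_k^2$. ∎

**Lemma 4.** *Let $\kappa=\frac12$, and let $E$ be a subspace of dimension $k\le N/(48\log(2T))$. Then*
$$\sum_{a\text{ evicted}}\sigma_a\le8\sum_t\operatorname{dist}(g_t,E)^2+2\omega_0^2 .$$

*Proof.* For $k=0$ this follows from $\sigma_t\le\|g_t\|^2$, so let $k\ge1$. Call a cut *cheap* if
$$\sigma_a\le4\operatorname{dist}(g_a,E)^2+\omega_0^2/T.$$

Suppose that $m$ cuts in the bundle are not cheap, and let $X=\theta\sum_ag_ag_a^\top/\sigma_a$ over these cuts. Then $\|X\|\le\theta mT\le T^2/8$, and the trace of $X$ on $E^\perp$ is at most $\theta m/4$. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Applying this to $E\oplus E^\perp$ in Lemma 2, with $\theta=\frac18$, gives
$$m\log\tfrac98\le k\log(1+T^2/8)+\frac m{32}.$$
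Since $\log\frac98-\frac1{32}>\frac1{12}$, we obtain $m\le24k\log(2T)\le N/2$.

At each overflow, at least half of the cuts in the bundle are therefore cheap. All cuts lose the same credit, so the total credit ever subtracted is at most twice the amount subtracted from cheap cuts. The latter is at most the sum of their scales, which is at most $4\sum_t\operatorname{dist}(g_t,E)^2+\omega_0^2$. Every evicted cut has lost its entire credit $\sigma_a$, and the result follows. ∎

## Appendix C. Proof of Theorem 1

We may assume that some observed loss is positive. By convexity and interpolation, $\langle g_t,w_t-w_\star\rangle\ge\ell_{z_t}(w_t)\ge0$. At any time within a stage, Lemma 1 with $u=w_\star$ and $\kappa=\frac12$ therefore gives
$$L\le\frac{D^2}\eta+2\eta S,\qquad\|w-w_\star\|^2\le D^2+2\eta^2S,\tag{8}$$
where $w$ is the next iterate of the inner routine.

**The estimate $R$ never exceeds $D$.** Initially this follows from $\ell\le\|g\|D$. Suppose that a stage starts with $R\le D$. Before each of its steps we have $S\le G^2$ and $L\le16RG$. By (8) with $\eta=R/G$, every query point of the stage satisfies
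$$\|w_t-w_\star\|^2\le D^2+2R^2\le3D^2.\tag{9}$$
The loss accumulated before the last step of the stage is at most
$$\min\Big\{16RG,\ \frac{D^2G}R+2RG\Big\}=2RG+G\min\Big\{14R,\frac{D^2}R\Big\}\le(2+\sqrt{14})DG .$$

Let $G'$ and $R'$ be the updated estimates. We have $G'\ge\max\{G,\|g_t\|\}$ for the last step $t$, so by (9) the last loss is at most $\sqrt3DG'$. Hence
$$L\le(2+\sqrt{14}+\sqrt3)DG'<8DG',$$
and so $R'\le D$.

**Summing over stages.** Every completed stage has $L\le8R'G'$ by the definition of $R'$. The loss that triggers the initialisation equals $8RG$ for the first pair of estimates.

Each restart at least doubles the product $RG$. Indeed, either $G'>2G$, or $R'G'\ge L/8>2RG$.

Let $R$ and $G$ be the estimates after $T$ samples. The initialisation and the completed stages contribute at most $16RG$ in total, and the unfinished stage contributes at most $16RG$. Thus
$$\sum_{t=1}^T\ell_{z_t}(w_t)\le32DG .$$
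The final $G$ equals either $2\|g_t\|$ for some $t$, or $2\sqrt S$ at some time in some stage. We have $\|g_t\|\le\omega_0(\mathcal G_T)\le A_T(\mathcal G_T)$. Lemmas 3 and 4, applied with the set $\mathcal G_T$, give $S\le c(A_T(\mathcal G_T)^2+\tau_N)$. Here we use that no eviction occurs when $N\ge T$. This proves the first claim.

**I.i.d. samples.** The conditional mean of $\ell_{z_t}(w_t)$ given the past is $f(w_t)$. Convexity of $f$ then gives the bound in expectation.

If the losses are $C$-Lipschitz, (9) shows that $0\le\ell_{z_t}(w_t)\le M:=2CD$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\Big(\frac1M\sum_{t\le n}\big(\tfrac12f(w_t)-\ell_{z_t}(w_t)\big)\Big)$$
is a supermartingale that starts at one. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_{t\le T}f(w_t)\le2\sum_{t\le T}\ell_{z_t}(w_t)+2M\log(1/\delta).$$
Convexity of $f$ completes the proof. ∎

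## Appendix D. Proof of Theorem 2

Take $u=w_\star$ in Lemma 1. The map $r\mapsto r-\kappa|r|$ is increasing, and $r_t\ge\ell_{z_t}(w_t)-\ell_{z_t}(w_\star)$. As the losses are non-negative,
$$r_t-\kappa|r_t|\ge(1-\kappa)\ell_{z_t}(w_t)-(1+\kappa)\ell_{z_t}(w_\star).$$
There are no evictions and $\theta=K/(8T)$, so Lemma 3 gives $S\le c(T/K)A_K^2$. Substituting $\eta$ and taking expectations, we obtain
$$(1-\kappa)\,\mathbb Ef(\bar w_T)\le(1+\kappa)f_\star+\frac{cDA_K}{\sqrt{KT}} .$$
It remains to divide by $1-\kappa\ge\frac12$ and to use $(1+\kappa)/(1-\kappa)\le1+4\kappa$. ∎

## Appendix E. Proof of Theorem 3

We take $w_0=0$ and $\mathcal G\ne\{0\}$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs.

### E.1 Cumulative Loss

Choose $g_t\in\mathcal G$ as far as possible from the span of $g_1,\dots,g_{t-1}$. Let $q_t$ be its component orthogonal to that span. Then $\|q_t\|\ge\omega_{t-1}$, so $\rho:=(\sum_{t\le T}\|q_t\|^2)^{1/2}\ge A_T$. Set
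$$w_\star=\frac D\rho\sum_{t\le T}\varepsilon_tq_t,\qquad\ell_{z_t}(w)=|\langle g_t,w-w_\star\rangle| .$$
By orthogonality, $\|w_\star\|=D$.

The value $\langle g_t,w_\star\rangle$ equals $\varepsilon_tD\|q_t\|^2/\rho$ plus a function of the earlier signs. In particular, the first $t-1$ losses do not depend on $\varepsilon_t$. Hence $\mathbb E\ell_{z_t}(w_t)\ge D\|q_t\|^2/\rho$. The expected total loss is at least $D\rho$, and some fixed choice of signs attains this. This proves (a).

### E.2 Final Error

We use Assouad's method. Suppose that $g_1,\dots,g_m\in\mathcal G$ with $m\le K$, and that each $g_j$ is at distance at least $\rho_j>0$ from the span of all the others. Put $\rho^2=\sum_j\rho_j^2$. The dual basis $g_1^*,\dots,g_m^*$ of their span satisfies $\|g_j^*\|\le1/\rho_j$. Define
$$\delta_j=\frac{D\rho_j^2}{4\rho},\qquad w_\star=\sum_j\varepsilon_j\delta_jg_j^* .$$
Then $\mathbb E\|w_\star\|^2\le D^2/16$, so $\|w_\star\|>D$ with probability at most $1/16$.

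Fix $\gamma\in(0,1]$. A sample has index $j$ with probability $1/(2K)$ for each $j\le m$, and otherwise its loss is identically zero. A sample with index $j$ has loss $|\langle g_j,w\rangle-\delta_jY|$. Here $Y=\varepsilon_j$ with probability $(1+\gamma)/2$, and $Y=-\varepsilon_j$ otherwise.

Given the index $j$, the expected loss has minimum $(1-\gamma)\delta_j$, attained at $w_\star$. It is at least $\delta_j$ whenever $\varepsilon_j\langle g_j,w\rangle\le0$. Hence $f_\star\le D\rho/(8K)$ and
$$f(\hat w)-f_\star\ge Z:=\frac\gamma{2K}\sum_j\delta_j\mathbf 1\{\varepsilon_j\langle g_j,\hat w\rangle\le0\},\qquad Z\le Z_{\max}:=\frac{\gamma D\rho}{8K}.$$

In each of the following cases, flipping $\varepsilon_j$ changes the law of the $T$ samples by at most $\frac12$ in total variation.

- For (b), take $K=T$ and $\gamma=1$. The problem interpolates, and index $j$ is observed with probability at most $\frac12$.
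- For (c), take $\gamma=\frac14\sqrt{K/T}$. The Kullback–Leibler divergence is $\frac T{2K}\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac3{32}$, and Pinsker's inequality applies.

Each indicator in $Z$ therefore has mean at least $\frac14$. It follows that
$$\mathbb E\big[Z\,\mathbf 1\{\|w_\star\|\le D\}\big]\ge\Big(\frac14-\frac1{16}\Big)Z_{\max}=\frac{3\gamma D\rho}{128K}.$$
So there is a choice of signs with $\|w_\star\|\le D$ whose expected error is at least $D\rho/(200\,T)$ in case (b), and at least $D\rho/(200\sqrt{KT})$ in case (c). It remains to choose the vectors.

*General sets.* Let $m$ attain the maximum in $A'_K$. Choose $g_1,\dots,g_m\in\mathcal G$ spanning a parallelepiped of maximal $m$-dimensional volume. This volume is positive because $\omega_{m-1}>0$. Each $g_j$ is at distance at least $\omega_{m-1}$ from the span of the others, since otherwise replacing it would increase the volume. We may thus take $\rho_j=\omega_{m-1}$, which gives $\rho=A_K'\le A_K$.

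*Ellipsoids.* Take the non-zero semi-axes among the $K$ longest. Then $\rho_j=\omega_{j-1}$ and $\rho=A_K$. This completes the proof of Theorem 3. ∎

*Spectral decay.* In case (b), take $m=\lfloor T^{1/a}\rfloor\le d$ orthogonal vectors of length $C$. The second moment of the subgradients is then at most $C^2/(2T)$ times the projection onto their span. This is consistent with $\lambda_j\le C^2j^{-a}$. The lower bound is $CD\sqrt m/(200\,T)$, which matches the rate obtained from Corollary 1.
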